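\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\unfold}{unfold}
\DeclareMathOperator{\diag}{diag}

\title{Under-relaxed residual-based tensor Kaczmarz methods with constant momentum: the exact convergence region and error amplification inside it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

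\begin{abstract}
The residual-based Kaczmarz method for consistent tensor systems is known to converge with heavy ball momentum of size $O(1/\kappa)$, where $\kappa$ is the squared condition number. For relaxation $0<\omega\le1$ and constant momentum $0<\gamma<1$, the pairs $(\omega,\gamma)$ for which the method converges on all consistent systems are determined exactly. In this region, every momentum sequence in $[0,\gamma]$ gives linear convergence. Outside it, the error grows exponentially on a system with three distinct singular values. In particular, the critical momentum is $1/2$ without relaxation, and $5/8$ for the classical Polyak step size on quadratics. Two further lower bounds are proved. No fixed pair improves the order $\kappa$ of the worst-case iteration count. Moreover, for $\omega=1$ and $2/5\le\gamma\le1/2$, where the method always converges, the error can first be multiplied by a power of $\kappa$.
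\end{abstract}

\section{Introduction}

The subject of this paper is an iteration for the consistent system
\begin{equation}\label{eq:sys}
\cA*\cX=\cB,
\end{equation}
in which $0\ne\cA\in\R^{n_1\times n_2\times n_3}$, $\cX\in\R^{n_2\times\ell\times n_3}$ and $*$ is the t-product \cite{KM}. Starting from $\cX_{-1}=\cX_0=0$, it computes
\begin{equation}\label{eq:it}
\cX_{k+1}=\cX_k+\omega\alpha_k\,\cA^T*\eta_k+\gamma_k(\cX_k-\cX_{k-1}),
\qquad
\alpha_k=\frac{\|\eta_k\|_F^2}{\|\cA^T*\eta_k\|_F^2},
\end{equation}
where $\eta_k=\cB-\cA*\cX_k$, and it stops if $\eta_k=0$. Throughout, $\cX_*$ is the solution of least Frobenius norm, and $\kappa$ is the squared ratio of the largest to the smallest nonzero singular value of $\bcirc(\cA)$.

Kaczmarz methods for \eqref{eq:sys} go back to Ma and Molitor \cite{MM}. Iteration \eqref{eq:it} with $\omega=1$ is due to Ji, Sun and Yin \cite{JSY}, whose Theorem 3.2 gives linear convergence for
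\[
0\le\gamma_k<\gamma_*=\frac{\sqrt{(5-q)^2+16q}-(5-q)}{8},\qquad q=\frac{4\kappa}{(1+\kappa)^2}.
\]
Since $\gamma_*\sim4/(5\kappa)$, almost no momentum is allowed on ill-conditioned systems. The error recursion for the recent greedy variant \cite[Lemma 3.8]{LSSY} is likewise contractive only for momentum $O(1/\kappa)$.

For $\omega=1/2$, iteration \eqref{eq:it} is the heavy ball method \cite{P64} with the classical Polyak step size \cite{P69}. Tight lower bounds for this step without momentum are given in \cite{He}. Oikonomou and Loizou \cite{OL} observed experimentally that its stochastic version can diverge when momentum is added, and the methods of \cite{GTD,OL,WJZ} modify the step size to account for the momentum. For constant step sizes on smooth strongly convex functions, an exact convergence criterion was found recently in \cite{PT}. There the nonlinearity comes from the objective, whereas here it comes only from the step size.

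In this paper, the limits of the convergence theorem of \cite{JSY} are found. Let $0<\omega\le1$ and $0<\gamma<1$. The answer depends on one explicit number $G(\omega,\gamma)$, the overshoot of a scalar linear recurrence. If $G\le1$, then \eqref{eq:it} converges linearly on every consistent system for all $\gamma_k\in[0,\gamma]$. If $G<1$, then
\begin{equation}\label{eq:bound}
\|\cX_k-\cX_*\|_F^2\le\kappa^{p}\Bigl(1-\frac{c}{2\kappa}\Bigr)^k\|\cX_0-\cX_*\|_F^2,
\end{equation}
with $c,p>0$ depending only on $\omega$ and $\gamma$. Three constructions with constant momentum show how little room remains.
\begin{enumerate}
\item If $G>1$, the method can diverge exponentially, so the region is exact.
\item For every fixed pair $(\omega,\gamma)$, the order $1/\kappa$ of the rate cannot be improved.
\item For $\omega=1$ and $2/5\le\gamma\le1/2$, the error can grow by a power of $\kappa$ before it decays. Thus the factor $\kappa^p$ cannot in general be replaced by a constant.
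\end{enumerate}

Section \ref{sec2} reduces the iteration to scalar recurrences. Section \ref{sec3} proves convergence, Section \ref{sec4} contains the three constructions, and Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

Let $\unfold(\cX)$ stack the frontal slices of $\cX$, and let $\bcirc(\cA)$ be the block circulant matrix with first block column $\unfold(\cA)$.

\begin{definition}[t-product and transpose \cite{KM}]
The tensors $\cA*\cX$ and $\cA^T$ are determined by $\unfold(\cA*\cX)=\bcirc(\cA)\unfold(\cX)$ and $\bcirc(\cA^T)=\bcirc(\cA)^T$.
\end{definition}

For a positive diagonal matrix $D$ and a vector $e\ne0$, put $a(e)=\langle e,De\rangle/\|De\|^2$.

\begin{prop}\label{prop:diag}
Let $D=\diag(\lambda_i)$ list the distinct positive eigenvalues of $H=\bcirc(\cA)^T\bcirc(\cA)$. There are vectors $e_k$ with $\|e_k\|=\|\cX_k-\cX_*\|_F$, $\alpha_k=a(e_k)$ and
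\begin{equation}\label{eq:e}
e_{k+1}=e_k-\omega\alpha_kDe_k+\gamma_k(e_k-e_{k-1}),\qquad e_{-1}=e_0 .
\end{equation}
Conversely, every $D$ with $d$ distinct positive entries and every $e_0\in\R^d$ arise from a system with $n_1=n_2=d$, for any $n_3$ and $\ell$.
\end{prop}

\begin{proof}
The matrices $E_k=\unfold(\cX_k-\cX_*)$ have columns in the range of $H$ and satisfy \eqref{eq:e} with $H$ in place of $D$. Hence the component of $E_k$ in each eigenspace stays on a fixed line. Its coordinates along these mutually orthogonal lines form $e_k$. For the converse, let $D^{1/2}$ be the first frontal slice of $\cA$, let $-e_0$ be the first column of the first frontal slice of $\cX_*$, set all other entries to zero, and put $\cB=\cA*\cX_*$.
\end{proof}

The \emph{state} of a coordinate of $e_k$ is the pair $(s,v)$ consisting of its value and its last increment. Define the linear map
\[
M(\theta,\beta)(s,v)=(s+v',v'),\qquad v'=\beta v-\theta s .
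\]
Step $k$ applies $M(\omega t_i,\gamma_k)$ to the state $(s_i,v_i)$ of coordinate $i$, where $t_i=\alpha_k\lambda_i$. The rule $\alpha_k=a(e_k)$ gives $t_i\ge1/\kappa$ and
\begin{equation}\label{eq:bal}
\sum_it_i(t_i-1)s_i^2=0 .
\end{equation}

The following case of the Schauder--Tychonoff theorem \cite{Ty} will be used. A continuous map from a finite or countable product of compact intervals, with the product topology, into itself has a fixed point.

\section{Convergence of the residual-based method with momentum}\label{sec3}

From now on, $0<\omega\le1$ and $0<\gamma<1$ are fixed.

\begin{definition}[overshoot]
Let $u_{-1}=u_0=1$ and $u_{j+1}=(1+\gamma-\omega)u_j-\gamma u_{j-1}$. Let $m$ be the first index with $u_m\le0$, or $m=\infty$ if there is none. The overshoot is
\[
G=G(\omega,\gamma)=\frac{\omega}{1-\gamma}\sum_{0\le j<m}u_j-1 .
\]
\end{definition}

Write $M=M(\omega,\gamma)$ and $x_j=M^j(1,0)=(u_j,v_j)$. Since $\det M=\gamma$ and $|\operatorname{tr}M|<1+\gamma$, the map $M$ is invertible and has spectral radius below one. The functional
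\[
z(s,v)=s+\frac{\gamma}{1-\gamma}\,v
\]
gives the value at which a coordinate comes to rest if it moves by momentum alone, that is, under the powers of $M(0,\gamma)$. The numbers $z_j=z(x_j)$ satisfy
\begin{equation}\label{eq:z}
z_0=1,\qquad z_{j+1}=z_j-\frac{\omega u_j}{1-\gamma},\qquad u_j=\gamma u_{j-1}+(1-\gamma)z_j .
\end{equation}
Thus $G=0$ if $m=\infty$. Otherwise $z_m=-G$: a coordinate that starts at $1$, takes $m$ steps and then moves by momentum alone comes to rest at $-G$.

Two lemmas on the scalar recurrence precede the convergence theorem.

\begin{lemma}\label{lem:z}
If $G\le1$, then $|z_j|\le1$ and $|u_j|<1$ for all $j\ge1$. If $G<1$, then also $|z_j|<1$ for all $j\ge1$.
\end{lemma}

\begin{proof}
If $m=\infty$, then $z_j$ decreases strictly from $1$ to $0$. Let $m<\infty$. Then $-G\le z_j<1$ for $1\le j\le m$. Let $n\ge m$ be the first index with $v_{n+1}>0$. It exists, since otherwise $0\ge u_m\ge u_{m+1}\ge\dots\to0$, which would give $x_{m+1}=0$.

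For $m\le j\le n$ one has $u_j\le0$ and $v_j\le0$, and so $-G\le z_j\le u_j\le0$ by \eqref{eq:z}. Moreover, $0<v_{n+1}=\gamma v_n-\omega u_n\le-\omega u_n$. Hence $v_{n+1}=-\tau\omega u_n$ with $0<\tau\le1$, and $x_{n+1}=u_n((1-\tau)x_0+\tau x_1)$. It follows that
\[
z_{n+1+j}=u_n\bigl((1-\tau)z_j+\tau z_{j+1}\bigr),\qquad j\ge0 .
\]
As $|u_n|\le G\le1$, induction gives $|z_j|\le G$ for all $j\ge m$. In both cases, the bound on $u_j$ follows from $u_1=1-\omega$ and the last identity in \eqref{eq:z}.
\end{proof}

The next lemma uses the invariant-set construction of norms from the theory of the joint spectral radius \cite{RS,GP}.

\begin{lemma}\label{lem:norm}
Let $G\le1$ and $\kappa\ge1$. There are $c\in(0,1)$ and a norm $V$ on $\R^2$ with $|s|\le V(s,v)$ such that
\[
V\bigl(M(\omega t,\beta)x\bigr)\le(1-ct)V(x)\qquad\text{for } 1/\kappa\le t\le1,\quad 0\le\beta\le\gamma .
\]
If $G<1$, then $V$ and $c$ are independent of $\kappa$, and $V(1,0)=1$.
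\end{lemma}

\begin{proof}
By Lemma \ref{lem:z} and the geometric decay of $x_j$, there is $\rho\le1$, larger than the spectral radius of $M$, such that $|u_j|,|z_j|\le\rho^j$ for all $j\ge0$. If $G<1$, one can take $\rho<1$. Let $V_0$ be the norm whose unit ball $\Omega$ is the closed convex hull of the points $\pm\rho^{-j}x_j$. Then $|s|\le1$ and $|z|\le1$ on $\Omega$, $V_0(x_0)=1$, and $M\Omega\subset\rho\Omega$. Put $Z(s,v)=(s,0)$. The identities
\[
Zx=s\,x_0,\qquad M(0,\gamma)x=\gamma x+(1-\gamma)z(x)\,x_0
\]
show that $Z$ and $M(0,\gamma)$ map $\Omega$ into itself. So does $Z_\beta=(\beta/\gamma)I+(1-\beta/\gamma)Z$. Since
\begin{equation}\label{eq:split}
M(\omega t,\beta)=t\,MZ_\beta+(1-t)M(0,\gamma)Z_\beta,
\end{equation}
it is obtained that
\begin{equation}\label{eq:V0}
V_0\bigl(M(\omega t,\beta)x\bigr)\le\bigl(1-(1-\rho)t\bigr)V_0(x),\qquad0\le t\le1 .
\end{equation}
This settles the case $G<1$, with $V=V_0$ and $c=1-\rho$.

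Let $G=1$. Choose $r<1$ above the spectral radius of $M$ with $|u_j|\le r^j$ for all $j$. Because $ZM^jZ=u_jZ$, every product of $n$ factors from $\{M,MZ\}$ has $V_0$-norm at most $Cr^n$. By convexity, the same holds for $n$ factors of the form $MZ_\beta$. Fix $n$ with $Cr^n\le1/2$.

Call $M(\omega t,\beta)$ admissible if $t$ and $\beta$ are as in the statement. By \eqref{eq:split}, a product of $n$ admissible maps is a convex combination of maps of norm at most $1$, with weight at least $\kappa^{-n}$ on a map of norm at most $1/2$. Its norm is therefore at most $1-\kappa^{-n}/2=:(1-c)^n$. The required norm is $V(x)=\sup(1-c)^{-j}V_0(Px)$, where $P$ runs over all products of $j\ge0$ admissible maps.
\end{proof}

Coordinates with $t_i>1$ are not covered by Lemma \ref{lem:norm}, but \eqref{eq:bal} bounds their excess by the coordinates with smaller eigenvalues. A similar ordering underlies Raydan's analysis of the Barzilai--Borwein method \cite{Ra}. Here it is exploited through spectral weights, which keeps the bound free of the dimension.

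\begin{theorem}\label{thm:conv}
Let $G(\omega,\gamma)\le1$, and let $\gamma_k\in[0,\gamma]$ be arbitrary, possibly depending on the iterates. Then \eqref{eq:it} converges linearly to $\cX_*$ on every consistent system. If $G<1$, then \eqref{eq:bound} holds with $c,p>0$ depending only on $\omega$ and $\gamma$.
\end{theorem}

\begin{proof}
Take $V$ and $c$ from Lemma \ref{lem:norm}, and put $b=\omega V(1,1)$ and $p=2b^2/c^2$. The claim is that, for $x=(s,v)$, $t\ge1/\kappa$ and $0\le\beta\le\gamma$,
\begin{equation}\label{eq:key}
V\bigl(M(\omega t,\beta)x\bigr)^2\le\Bigl(1-\frac c{2\kappa}\Bigr)V(x)^2+\frac c2\,t^{p+1}(t-1)s^2 .
\end{equation}
For $t\le1$, the left side is at most
\[
(1-ct)V(x)^2\le\Bigl(1-\frac c{2\kappa}\Bigr)V(x)^2-\frac c2\,ts^2,
\]
and $t\ge t^{p+1}(1-t)$. For $t>1$, write $M(\omega t,\beta)x=M(\omega,\beta)x-\omega(t-1)s\,(1,1)$. By convexity of the square, the left side is at most
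\[
\bigl((1-c)V(x)+b(t-1)|s|\bigr)^2\le(1-c)V(x)^2+\frac{b^2}{c}(t-1)^2s^2 .
\]
Now \eqref{eq:key} follows from $t^{p+1}\ge p(t-1)$.

Let $W_k=\sum_i\lambda_i^{-p}V(s_i,v_i)^2$, evaluated at step $k$. Multiply \eqref{eq:key} for coordinate $i$ by $\lambda_i^{-p}$ and sum. Since $\lambda_i^{-p}t_i^p=\alpha_k^p$ does not depend on $i$, the last terms cancel by \eqref{eq:bal}. Hence $W_{k+1}\le(1-c/(2\kappa))W_k$, and
\[
\|e_k\|^2\le\lambda_{\max}^pW_k\le V(1,0)^2\kappa^p\Bigl(1-\frac c{2\kappa}\Bigr)^k\|e_0\|^2 .\qedhere
\]
\end{proof}

\section{Lower bounds and examples}\label{sec4}

In this section $\gamma_k=\gamma$ for all $k$. The constructions need stretches in which the iterate moves almost by momentum alone. The rule $\alpha_k=a(e_k)$ offers no such choice, but one additional large eigenvalue can enforce it. When the added coordinate is extremely small, the step size hardly changes. When it is somewhat larger, the step size becomes nearly zero. The next lemma shows that a single initial value can produce a prescribed pattern of these two behaviours, even an infinite one.

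Let $T\le\infty$, and declare each index $0\le k<T$ \emph{active} or \emph{idle}, with $0$ active. Let $\Pi$ be a finite or countable product of compact intervals. A \emph{trial family} assigns continuously to each $\pi\in\Pi$ a positive diagonal matrix $D$ of fixed order, a vector $e_0$, and numbers $\alpha_k$ for $k<T$. The vectors $e_k$ are then defined by \eqref{eq:e}, without requiring $\alpha_k=a(e_k)$.

\begin{lemma}\label{lem:real}
Suppose that a trial family and a number $\Lambda\ge\max\{8,1/\omega,1/\gamma\}$ have the following properties.
\begin{enumerate}
\item[(i)] For every $\pi$, the numbers $\sigma_k=\langle e_k,De_k\rangle^{1/2}$ are positive. The ratios $\sigma_{k+1}/\sigma_k$ and the diagonal entries of $D$ lie in $[1/\Lambda,\Lambda]$.
\item[(ii)] There is a continuous map $\Psi:\Pi\times[0,1/\Lambda]^T\to\Pi$ such that $\Psi(\pi,f)=\pi$ implies $\alpha_k=a(e_k)-f_k$ for active $k$ and $\alpha_k=f_k$ for idle $k$.
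\end{enumerate}
Then, for every $L\ge\Lambda^{20}$, there are $\pi\in\Pi$ and $w_0$ with $|w_0|\le\|e_0\|$ such that the method with matrix $\diag(D,L)$ and initial error $(e_0,w_0)$ takes exactly the step sizes $\alpha_k$, $k<T$. Moreover, $0<\alpha_k\le2\Lambda^8/L$ for idle $k$.
\end{lemma}

\begin{proof}
Introduce unknowns $\xi_k\in J_k$, where $J_k=[0,L^{-3/4}]$ for active $k$ and $J_k=[L^{-1/4},\Lambda]$ for idle $k$. Set $\xi_T=0$ if $T<\infty$. Put
\[
w_k=\frac{(-1)^k\sigma_k\xi_k}{\sqrt L},\qquad h_k=\frac1{a(e_k)}\in[1/\Lambda,\Lambda].
\]
The step size of the enlarged system at $(e_k,w_k)$ is
\[
\hat a_k=\frac{1+\xi_k^2}{h_k+L\xi_k^2}.
\]
Define $f_k=a(e_k)-\hat a_k$ for active $k$ and $f_k=\hat a_k$ for idle $k$. In these two cases, respectively,
\[
0\le f_k=\frac{(L-h_k)\xi_k^2}{h_k(h_k+L\xi_k^2)}\le\frac{\Lambda^2}{\sqrt L},
\qquad
0<f_k\le\frac{1+\xi_k^{-2}}{L}\le\frac2{\sqrt L}.
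\]
Thus $f\in[0,1/\Lambda]^T$. The recurrence \eqref{eq:e} for $w_k$, with eigenvalue $L$ and step size $\hat a_k$, is equivalent to
\[
F_k:=(\omega L\hat a_k-1-\gamma)\xi_k-\frac{\sigma_{k+1}\xi_{k+1}+\gamma\sigma_{k-1}\xi_{k-1}}{\sigma_k}=0,
\]
where the terms containing $\gamma$ are omitted for $k=0$. The fraction lies in $[0,2\Lambda^2]$. Whatever the other unknowns are, the following signs hold.
\begin{itemize}
\item Let $k$ be active. At $\xi_k=0$ one has $F_k\le0$. At $\xi_k=L^{-3/4}$ one has $\omega L\hat a_k\xi_k\ge\omega L^{1/4}/(\Lambda+1)\ge\Lambda^3/2>2+2\Lambda^2$, so $F_k>0$.
\item Let $k$ be idle. At $\xi_k=\Lambda$ one has $\omega L\hat a_k\le1+\Lambda^{-2}\le1+\gamma$, so $F_k\le0$. For $L^{-1/4}\le\xi_k\le\Lambda^{-4}$ one has $h_k\le L\xi_k^2$, hence $\omega L\hat a_k\xi_k\ge\omega/(2\xi_k)\ge\Lambda^3/2$ and $F_k>0$.
\end{itemize}

Proceed as in the Poincar\'e--Miranda theorem. Map $\pi$ to $\Psi(\pi,f)$, and map $\xi_k$ to the point of $J_k$ nearest to $\xi_k-F_k$ if $k$ is active, or nearest to $\xi_k+F_k$ if $k$ is idle. This is a continuous self-map of $\Pi\times\prod_kJ_k$, so it has a fixed point. At the fixed point, the signs above force $F_k=0$, and (ii) gives $\alpha_k=\hat a_k$. Hence $(e_k,w_k)$ is a trajectory of the method. Finally, $|w_0|\le\sqrt{\Lambda/L}\,\|e_0\|$, and for idle $k$ the equation $F_k=0$ implies $\xi_k>\Lambda^{-4}$, so that $\alpha_k\le2\Lambda^8/L$.
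\end{proof}

One elementary fact is also needed. Under $M(\theta,\gamma)$, the ratio $r$ of the current to the previous value of a coordinate becomes $r'=1+\gamma-\theta-\gamma/r$. If $0\le\theta\le(1-\sqrt\gamma)^2$, then
\begin{equation}\label{eq:ratio}
r\in[\sqrt\gamma,1]\ \Rightarrow\ r'\in[\sqrt\gamma,1],
\qquad
r\notin(-1,\sqrt\gamma)\ \Rightarrow\ r'\in[\sqrt\gamma,3].
\end{equation}

The first construction is the converse of Theorem \ref{thm:conv}.

\begin{theorem}\label{thm:div}
Let $G(\omega,\gamma)>1$. There are $c>0$ and $R>1$ such that, for every sufficiently large $\kappa$, some consistent system with $n_1=n_2=3$ and this value of $\kappa$ satisfies
\[
\|\cX_k-\cX_*\|_F\ge cR^k\|\cX_0-\cX_*\|_F\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Here $m<\infty$. Start from the state $(1,\zeta)$, apply $M$ for $m$ steps and $M(0,\gamma)$ afterwards, and denote the states by $(s_j(\zeta),v_j(\zeta))$. For $\zeta=0$ one has $s_j>0$ for $j<m$, $v_m<0$ and $s_j\to-G$. The convergence of $s_j(\zeta)$ is uniform for bounded $\zeta$. So there are $\zeta_0>0$, $g>1$ and $j_0>m$ such that, on $[0,\zeta_0]$,
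\[
s_j>0\quad(j<m),\qquad v_m<0,\qquad s_j<-g\quad(j\ge j_0).
\]
Each $s_j$ is affine in $\zeta$, and it is not identically zero because the steps are invertible. After decreasing $\zeta_0$, no $s_j$ vanishes on $(0,\zeta_0]$. Since $v_j=\gamma^{j-m}v_m$ for $j\ge m$, there are $N\ge j_0$ and $\zeta_1>0$ with $\zeta_1<v_N/s_N<\zeta_0$ on $[0,\zeta_0]$.

By compactness there are $\delta,c_0\in(0,1)$ such that the following remains true when the parameter $\theta$ of each of the first $N$ steps is changed by at most $\delta$. For $\zeta\in[0,\zeta_0]$,
\begin{equation}\label{eq:block}
s_j\ge c_0\ \ (j<m),\qquad|s_j|\le1/c_0\ \ (j\le N),\qquad s_N\le-g,\qquad v_N/s_N\in[\zeta_1,\zeta_0].
\end{equation}
For $\zeta\in[\zeta_1,\zeta_0]$, in addition, $|s_j|\ge c_0$ for all $j\le N$.

Let $T=\infty$, and let $k$ be active when its remainder modulo $N$ is less than $m$. Let $\Pi$ consist of all sequences with $\alpha_k\in[1-\delta,1+\delta]$ for active $k$ and $\alpha_k\in[0,\delta]$ for idle $k$. Take
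\[
D=\diag(\nu,1),\qquad\nu=\tfrac12(1-\sqrt\gamma)^2,\qquad e_0=(c_0\sqrt\delta,\,1),
\]
and write $e_k=(y_k,S_k)$. The first coordinate only keeps $e_k$ away from zero during the first block. By \eqref{eq:ratio}, $\gamma^{k/2}y_0\le y_k\le y_0$.

Applying \eqref{eq:block} block by block gives $|S_{nN}|\ge g^n$. It also gives, for $n\ge1$ and $nN\le k\le(n+1)N$,
\begin{equation}\label{eq:grow}
c_0|S_{nN}|\le\|e_k\|\le(1+1/c_0)|S_{nN}| .
\end{equation}
For $k\le N$ one has $\gamma^{N/2}y_0\le\|e_k\|\le1+1/c_0$. Thus (i) holds for large $\Lambda$. At active indices $|S_k|\ge c_0$, so $1\le a(e_k)\le1+y_k^2/S_k^2\le1+\delta$. For $\Lambda\ge1/\delta$, property (ii) therefore holds with $\Psi_k=a(e_k)-f_k$ at active indices and $\Psi_k=f_k$ at idle ones.

Lemma \ref{lem:real} with $L=\nu\kappa$ and Proposition \ref{prop:diag} give the system. The estimate follows from \eqref{eq:grow} with $R=g^{1/N}$.
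\end{proof}

Theorems \ref{thm:conv} and \ref{thm:div} together determine the convergence region, including its boundary.

\begin{corollary}
For $0<\omega\le1$ and $0<\gamma<1$, the following are equivalent.
\begin{enumerate}
\item[(a)] $G(\omega,\gamma)\le1$, that is, $\omega\sum_{0\le j<m}u_j\le2(1-\gamma)$.
\item[(b)] Iteration \eqref{eq:it} converges on all consistent systems for $\gamma_k\equiv\gamma$.
\item[(c)] It converges linearly on all consistent systems for all sequences $\gamma_k\in[0,\gamma]$.
\end{enumerate}
\end{corollary}

\begin{example}
For $\omega=1$ one has $m=1$ and $G=\gamma/(1-\gamma)$. The range $0\le\gamma_k<\gamma_*$ of \cite{JSY} can therefore be replaced by $0\le\gamma_k\le1/2$, and no larger constant works for all $\kappa$. In particular, the computable formula for $\gamma_k$ proposed in \cite{JSY} gives a convergent method once it is clipped to $[0,1/2]$. No claim is made about the unclipped formula.
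\end{example}

\begin{example}
For the classical Polyak step, $\omega=1/2$, one has $u_1=1/2$ and $u_2=1/4-\gamma/2$. For $\gamma\ge1/2$ this gives $m=2$ and $G=3/(4(1-\gamma))-1$. The critical momentum is $5/8$.
\end{example}

\begin{example}
Multiplying the Polyak step by $1-\gamma$ corresponds to $\omega=(1-\gamma)/2$. For $\gamma=0.9$, the numbers $u_0,\dots,u_4$ are at least $1$, $0.95$, $0.85$, $0.73$ and $0.58$. Their sum exceeds $4$, so $G>1$. Hence the corrected step of \cite{OL}, if used without its upper cap, can diverge on a quadratic in three variables.
\end{example}

The second construction concerns the rate. Without momentum, bounds of this kind come from the classical zigzag orbit; see \cite[Theorem 3.1]{He}.

\begin{theorem}\label{thm:slow}
For every $0<\omega\le1$ and $0<\gamma<1$ there are $c,C>0$ such that, for every sufficiently large $\kappa$, some consistent system with $n_1=n_2=3$ and this value of $\kappa$ satisfies
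\[
\|\cX_k-\cX_*\|_F\ge c\exp(-Ck/\kappa)\|\cX_0-\cX_*\|_F\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Put $b=1-\sqrt\gamma$, $\lambda=4/(\omega b)$ and $D=\diag(1,\lambda)$. Since $1/\lambda<b<1$, there is $e_0$ with positive entries and $a(e_0)=b$. Let $T=\infty$, let only $k=0$ be active, and let $\Pi$ be given by $\alpha_0\in[b/2,b]$ and $\alpha_k\in[0,b^2/\lambda]$ for $k\ge1$.

After one step, the ratios of the two coordinates lie in $[\sqrt\gamma,1]$ and $[-3,-1]$, respectively. By \eqref{eq:ratio}, all later ratios lie in $[\sqrt\gamma,3]$. Thus (i) and (ii) hold for large $\Lambda$, with $\Psi$ as in the preceding proof. Apply Lemma \ref{lem:real} with $L=\kappa$. The ratios $r_k\in[\sqrt\gamma,1]$ of the first coordinate satisfy
\[
1-r_{k+1}=\omega\alpha_k+\frac{\gamma(1-r_k)}{r_k}\le\frac{2\Lambda^8}{\kappa}+\sqrt\gamma\,(1-r_k),\qquad k\ge1 .
\]
Hence $\sum_{j=1}^k(1-r_j)\le1+2\Lambda^8k/(b\kappa)$. The result follows from $\log r_j\ge-(1-r_j)/\sqrt\gamma$.
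\end{proof}

The last construction lies inside the convergence region. The error is handed from each coordinate to the next in two pushes. The second push arrives just as the receiving coordinate crosses zero, and it points in the direction of the momentum. The receiver then ends up larger than the donor was.

\begin{theorem}\label{thm:amp}
Let $\omega=1$ and $2/5\le\gamma\le1/2$. There is $c>0$ such that, for every sufficiently large $\kappa$, some consistent system with $n_1=n_2=O(\log\kappa)$ and this value of $\kappa$ satisfies
\[
\|\cX_T-\cX_*\|_F\ge\kappa^{c}\,\|\cX_0-\cX_*\|_F
\]
at an index $T=O(\log\kappa)$.
\end{theorem}

\begin{proof}
Put $\mu=1/(1-\gamma)\in[5/3,2]$, so that $\gamma\mu=\mu-1$, and let
\[
h=1-\frac\mu{10},\qquad y_*=\frac{5h}3,\qquad b_*=\frac{100h^2}{9\mu^2},
\]
\[
g_*=\frac3{10}\mu(\mu-1+y_*)=\frac{\mu(4+5\mu)}{20}\ge\frac{37}{36}.
\]
Let $n\ge1$, let $\eps=\gamma^N$ with $N$ large, and let $\Lambda=\eps^{-5n}$. All constants below, including those in $O(\cdot)$, depend only on $\gamma$.

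\emph{The trial family.} For $0\le i<n$, take parameters with
\[
|g_i-g_*|\le\tfrac1{72},\qquad|y_i-y_*|\le\tfrac1{100},\qquad\tfrac12b_*\le b_i\le2b_* .
\]
In particular $73/72\le g_i\le2$. Set $\lambda_0=\tau_0=1$, $y_{-1}=y_*$ and
\[
K_i=\frac{2y_i+\mu b_i}{\gamma},\qquad\lambda_{i+1}=\frac{K_i}{\eps}\lambda_i,\qquad\tau_{i+1}=g_i\tau_i,\qquad\Delta_i=\mu(\mu-1+y_{i-1}).
\]
Let $D=\diag(\lambda_0,\dots,\lambda_n)$. The $T=n(2N+3)$ steps form stages $i=0,\dots,n-1$. Stage $i$ consists of an active step A, then $N$ idle steps, then two active steps B and C, and then $N$ idle steps. The active step sizes are
\[
\alpha_{\rm A}=\frac1{10\lambda_i},\qquad\alpha_{\rm B}=\frac{1+\eps b_i/K_i}{\lambda_{i+1}},\qquad\alpha_{\rm C}=\frac1{2\lambda_i}.
\]
A point of $\Pi$ consists of all $g_i,y_i,b_i$ and all idle step sizes, the latter ranging over $[0,1/\Lambda]$.

For small $\eps$ one has $\lambda_n\le\eps^{-2n}$, so $\lambda_n/\Lambda\le\eps^3$. The powers of $M(0,\gamma)$ are bounded, and $N\eps=O(1)$. Hence $l\le N$ consecutive idle steps act on each state as $M(0,\gamma)^l+O(\eps^2)$, where
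\[
M(0,\gamma)^l(s,v)=\bigl(s+(\mu-1)(1-\gamma^l)v,\ \gamma^lv\bigr).
\]

Coordinate $0$ starts at $-\Delta_0$. For $j\ge1$, the initial value of coordinate $j$ is chosen so that its value at the start of stage $j-1$ is $-10\eps\tau_j/K_{j-1}$. To see that this is possible, note that $t=\alpha\lambda_j$ is at least a constant times $1/\eps$ at every active step of the stages $i\le j-2$. If $s\ne0$ and $|v|\le2|s|$, such a step gives $s'=-ts(1+O(\eps))$ and $v'=s'(1+O(\eps))$. A following idle phase gives $s''=\mu s'(1+O(\eps))$ and $v''=O(\eps)s''$. So a nonzero coordinate grows in modulus by at least a constant times $\eps^{-3}$ in each of these stages, and it starts stage $j-1$ with $v=O(\eps)s$. The required initial value therefore exists and is continuous in $\pi$.

The same estimates, with $\tau_j\le2^{j-i}\tau_i$, show that $\|e_0\|=O(1)$. They also show that $\sum_{j\ge i+2}s_j^2=O(\eps^2\tau_i^2)$ throughout stage $i$, and that $\sum_{j\ge i+2}t_j^2s_j^2=O(\eps^2\tau_i^2)$ at its active steps.

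\emph{Coordinate $i+1$ in stage $i$.} In units of $\tau_{i+1}$, the states just before the active steps are computed successively as follows.
\[
\begin{array}{c|c|c|c|c}
 & t & s & v & t(t-1)s^2\\ \hline
{\rm A} & K_i/(10\eps) & -10\eps/K_i & O(\eps^2) & 1+O(\eps)\\
{\rm B} & 1+\eps b_i/K_i & \mu+O(\eps) & \eps+O(\eps^2) & \eps\mu^2b_i/K_i+O(\eps^2)\\
{\rm C} & K_i/(2\eps) & 2\eps y_i/K_i+O(\eps^2) & -\mu+O(\eps) & y_i^2+O(\eps)
\end{array}
\]
Indeed, A produces the state $(1,1)+O(\eps)$, which the idle phase carries to row B. Step B produces the value $\eps(\gamma-\mu b_i/K_i)+O(\eps^2)$, which is the entry in row C by the definition of $K_i$. Step C produces $-(\mu-1+y_i)(1,1)+O(\eps)$, and the stage ends in the state $(-\Delta_{i+1},0)+O(\eps)$.

\emph{Coordinate $i$ in stage $i$.} In units of $-\Delta_i\tau_i$, it starts in the state $(1,0)+O(\eps)$. Its value before B and before C is $h+O(\eps)$. The values of $t(1-t)s^2$ at A, B and C are therefore
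\[
\tfrac9{100}+O(\eps),\qquad\eps h^2/K_i+O(\eps^2),\qquad\tfrac14h^2+O(\eps).
\]

\emph{Coordinates $j<i$ in stage $i$.} From stage $j$ onwards, coordinate $j$ has $0\le t\le1$. Since $G\le1$, it remains $O(\tau_j)$ by \eqref{eq:V0}. In stage $i$ it has $t\le(C\eps)^{i-j}$ at A and C, and $t\le(C\eps)^{i-j+1}$ at B. The sum of $t_js_j^2$ over $j<i$ is thus $O(\eps\tau_i^2)$ at A and C, and $O(\eps^2\tau_i^2)$ at B.

\emph{Verification of (i).} Throughout stage $i$, $\|e_k\|$ lies between two positive constant multiples of $\tau_i$. The upper bound follows from the estimates above and the geometric growth of $\tau_j$. The lower bound is supplied by coordinate $i$ up to step C and by coordinate $i+1$ after it. Hence $(\sigma_{k+1}/\sigma_k)^{\pm1}=O(\sqrt{\lambda_n})$, and (i) holds for small $\eps$.

\emph{Verification of (ii).} At an active step, the equation $\alpha_k=a(e_k)-f_k$ is equivalent to
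\[
\sum_jt_j(t_j-1)s_j^2+\frac{f_k}{\alpha_k}\sum_jt_j^2s_j^2=0 .
\]
The second term is $O(\eps^3\tau_i^2)$. Divide the equations at A, B and C by $\tau_i^2$, $\eps\tau_i^2/K_i$ and $\tau_i^2$, respectively. They become
\begin{equation}\label{eq:three}
g_i^2=\tfrac9{100}\Delta_i^2+O(\eps),\qquad
\mu^2b_ig_i^2=h^2\Delta_i^2+O(\eps),\qquad
y_i^2g_i^2=\tfrac14h^2\Delta_i^2+O(\eps),
\end{equation}
where the remainders are continuous functions of $(\pi,f)$. Define $\Psi(\pi,f)$ by setting the idle step sizes equal to $f_k$ and solving \eqref{eq:three} for new positive values $g_i',b_i',y_i'$, with the right sides evaluated at $(\pi,f)$. Then
\[
g_i'=\tfrac3{10}\Delta_i+O(\eps),\qquad b_i'=b_*+O(\eps),\qquad y_i'=y_*+O(\eps).
\]
Since $|\tfrac3{10}\Delta_i-g_*|\le0.006<1/72$, the map $\Psi$ takes values in $\Pi$ for small $\eps$. This proves (ii).

Now fix $N$, independently of $n$, so large that all the above holds. For large $\kappa$, take $n=\lfloor\log\kappa/(100\log(1/\eps))\rfloor$ and apply Lemma \ref{lem:real} with $L=\kappa\ge\Lambda^{20}$. The initial error is $O(1)$, while the error at step $T$ is at least a constant times $\tau_n\ge(73/72)^n$. This proves the theorem.
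\end{proof}

Consequently, for these parameters there is no nonincreasing Lyapunov function that is equivalent to $\|e_k\|^2+\|e_{k-1}\|^2$ with constants independent of the system. This explains the spectral weights in the proof of Theorem \ref{thm:conv}.

\section{Conclusion}\label{sec5}

For $0<\omega\le1$ and constant momentum $0<\gamma<1$, the residual-based tensor Kaczmarz method converges on all consistent systems exactly when $G(\omega,\gamma)\le1$, and letting the momentum vary in $[0,\gamma]$ does not change this region. A fixed pair of parameters cannot improve the order $\kappa$ of the worst-case iteration count. For $\omega=1$ and $2/5\le\gamma\le1/2$, convergence may be preceded by error growth that is polynomial in $\kappa$.

The lower bounds concern specially chosen right-hand sides in exact arithmetic, and the exponents in \eqref{eq:bound} and Theorem \ref{thm:amp} have not been optimized. The convergence region for $\omega>1$ and the smallest momentum at which unbounded amplification occurs are not determined here.

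\end{document}
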